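\documentclass{amsart}
\usepackage{amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PE}{\texttt{PSLQ}_{\varepsilon}}
\newcommand{\PF}{\texttt{PSLQ}_{\mathrm{fp}}}

\begin{document}

\title{The PSLQ Algorithm for Empirical Data in Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 11Y16; Secondary 65G50}
\keywords{Integer relation, PSLQ, empirical data, floating-point arithmetic}

\begin{abstract}
Feng, Chen and Wu bounded the error of the integer relation algorithm PSLQ on
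inexact data. Their analysis assumes exact arithmetic, and their error control
assumes that the output happens to be short. We remove both assumptions for
PSLQ with sorted input, a different termination test, and any fixed parameter
$\gamma>2/\sqrt3$.

Let a unit vector $\alpha\in\R^n$ be known to within $\eps_1\le1/2$ and have an
integer relation of norm at most $M$. We prove that in floating-point
arithmetic with $\log_2(1/\eps_1)+9\log_2n+O(1)$ bits, without overflow or
underflow, the algorithm returns a nonzero integer vector $m$ with
$\abs{\inner{\alpha,m}}\le2\eps_1\norm m$ and $\norm m\le5\gamma^{n-2}M$. It
takes $O(n^3+n^2\log M)$ iterations, and its unimodular matrices have entries
$O(n^3/\eps_1)$. If $n\ge3$ and $\alpha$ is uniformly random subject to one
primitive relation with coefficients bounded by $G$, then $n\log_{10}G+O(n^2)$
digits of data and of working precision recover that relation with any fixed
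probability less than one. The coefficient $n$ in the data accuracy is optimal.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{integer relation} for $\alpha\in\R^n$ is a nonzero $m\in\Z^n$
orthogonal to $\alpha$. Relations can be computed by lattice reduction
\cite{LLL}, by the HJLS algorithm \cite{HJLS}, or by the closely related PSLQ
algorithm \cite{FB,FBA}; the last two are compared in \cite{CSV}. Suppose that
data and arithmetic are exact and that there is a relation of norm at most $M$.
Then PSLQ with parameter $\gamma>2/\sqrt3$ finds a relation of norm at most
$\gamma^{n-2}M$ in $O(n^3+n^2\log M)$ iterations \cite{FBA}.

In applications neither the data nor the arithmetic is exact. Bailey's rule
\cite{Bailey,BB} says that a relation with coefficients up to $G$ calls for at
least $n\log_{10}G$ digits in both, and Bailey and Broadhurst \cite{BB} observe
that about $15\%$ more is usually enough.

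The closest rigorous work is that of Feng, Chen and Wu \cite{FCW}. They consider
an unknown unit vector $\alpha$ and \emph{empirical data} $\bar\alpha$ within
distance $\eps_1$ of it. Their algorithm $\PE$ starts from a matrix with error
$\eps_3$ and stops when a certain entry falls below $\eps_2$. Their main theorem
bounds the error of the output $m$ by
\begin{equation}\label{eq:old}
\abs{\inner{\alpha,m}}<C(\norm m\eps_3+\alpha_n\eps_2),\qquad
C=\frac{2\big(\sqrt{(n-2)\alpha_n^2+1}+\alpha_n\big)}{\alpha_n}\ge2\sqrt n,
\end{equation}
and they apply it with $\eps_3=8n^{3/2}\eps_1$. No bound on $\norm m$ is
available there, so their error control takes $\norm m<M$ as a hypothesis.
Moreover, the iterations are assumed to be exact. They leave the analysis of a
numerical PSLQ open, and name as the main obstacle that their bound on the
unimodular matrices is doubly exponential in $n$ \cite[Section 5]{FCW}.

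We settle both points. We keep the iteration of PSLQ, sort the input, and change
the termination test. Theorem \ref{thm:main} shows that for fixed
$\gamma>2/\sqrt3$ and $\eps_1\le1/2$, in the standard floating-point model with
$\log_2(1/\eps_1)+9\log_2n+O(1)$ bits, the output satisfies
\[
\abs{\inner{\alpha,m}}\le2\eps_1\norm m,\qquad\norm m\le5\gamma^{n-2}M
\]
whenever $\alpha$ has a relation of norm at most $M$. Thus $O(\log n)$ guard
bits suffice, however long the run. The norm bound and the iteration bound are
those of exact PSLQ up to constant factors. The entries of the unimodular
matrices are $O(n^3/\eps_1)$. For random inputs with $n\ge3$ we deduce Bailey's
rule up to an additive $O(n^2)$ digits (Theorem \ref{thm:bailey}). For $\PE$
itself we remove the factor $C$ from \eqref{eq:old} (Proposition
\ref{prop:exact}). We also show that the hypothesis $\norm m<M$ can fail for
$\PE$ (Proposition \ref{prop:fail}), which is why we change the test.

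Several ingredients come from earlier work. R\"ossner and Schnorr
\cite{RS95,RS96} gave stable variants of HJLS, in which the last dual basis
vector is a relation for a nearby point and short relations are excluded for
points that are much closer. They also bounded the bases of their variants and
considered Givens rotations in floating point. Our use of the last column, Lemma
\ref{lem:sound}(ii) and the recursion bounding $\norm m$ adapt these ideas and
those of \cite{FBA}. Our potential function is that of \cite{HJLS,FBA}, and
implementations of PSLQ have long tested the size of the residual \cite{BB}.

Approximate relations can also be found in polynomial time, within factors
$2^{O(n)}$, by LLL \cite{KLL,LS}, and we claim no gain in speed over that
method. The provable floating-point LLL of \cite{NS} refreshes its
floating-point data from exact integers. PSLQ never does so, and its rounding
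errors accumulate over the whole run. To our knowledge, no sufficient working
precision has been proved for it before.

The proof rests on two observations. First, the rounding error in row $i$ is
controlled by the reciprocal of the product of the first $i-1$ diagonal entries,
while its effect is controlled by that same product, so the two cancel.
Secondly, under Bergman's swap rule the diagonal entries that the algorithm has
touched sum to at most $8$ in absolute value. This removes the factor
exponential in $n$ that triangular back-substitution would otherwise cost.

\section{Preliminaries}

Throughout, $n\ge2$, the parameter $\gamma>2/\sqrt3$ is fixed, and constants in
$O(\cdot)$ depend only on $\gamma$. Vectors are columns, $e_i$ is the $i$-th
unit vector, and $\norm\cdot$ is the Euclidean or spectral norm.

For $x\in\R^n$ with $x_n\ne0$, put $s_j=(x_j^2+\dots+x_n^2)^{1/2}$. The
\emph{hyperplane matrix} $H_x$ is the $n\times(n-1)$ lower trapezoidal matrix
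with entries
\begin{equation}\label{eq:H}
h_{j,j}=\frac{s_{j+1}}{s_j},\qquad
h_{i,j}=-\frac{x_ix_j}{s_js_{j+1}}\quad(i>j).
\end{equation}
It is unchanged by scaling $x$, and its columns are an orthonormal basis of
$x^\perp$ \cite{FBA}.

PSLQ maintains a lower trapezoidal matrix $H=(h_{i,j})$ and a matrix
$B\in\mathrm{GL}_n(\Z)$ with columns $b_1,\dots,b_n$. Initially $B=I_n$. We
write
\[
d_j=\abs{h_{j,j}},\qquad h_{\max}=\max_jd_j,\qquad
P_i=\prod_{j<i}d_j\quad(1\le i\le n).
\]
An \emph{iteration} consists of the following two steps.

\smallskip\noindent\textbf{Step R} (size reduction and Bergman's rule).
For $i=2,\dots,n$ and, for each $i$, for $j=i-1,\dots,1$, let $q$ be an integer
nearest to $h_{i,j}/h_{j,j}$. If $q\neq0$, set $h_{i,k}:=h_{i,k}-qh_{j,k}$ for
$k\le j$, and $b_j:=b_j+qb_i$. Finally, choose $r$ maximizing $\gamma^rd_r$.

\smallskip\noindent\textbf{Step S} (swap and corner).
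Exchange rows $r,r+1$ of $H$ and columns $r,r+1$ of $B$. If $r<n-1$, put
$\delta=(h_{r,r}^2+h_{r,r+1}^2)^{1/2}$ and
$(\sigma_1,\sigma_2)=(h_{r,r},h_{r,r+1})/\delta$, set
\[
(h_{i,r},h_{i,r+1}):=(\sigma_1h_{i,r}+\sigma_2h_{i,r+1},\
\sigma_1h_{i,r+1}-\sigma_2h_{i,r})\qquad(i\ge r),
\]
and store $0$ in position $(r,r+1)$.

\smallskip
In exact arithmetic, an iteration changes $BH$ only by an orthogonal factor on
the right. If $r=n-1$, it at least halves $d_{n-1}$. If $r<n-1$, it acts on the
diagonal by
\begin{equation}\label{eq:diag}
(d_r,d_{r+1})\longmapsto(\delta,\ d_rd_{r+1}/\delta),\qquad
d_{r+1}\le\delta<d_r .
\end{equation}
Both new values lie in $[d_{r+1},d_r]$. So neither $h_{\max}$ nor any $P_i$
increases.

The algorithm $\PE$ of \cite{FCW} runs these steps exactly, starting from a lower
trapezoidal matrix $\overline H$ with nonzero diagonal. It returns $b_{n-1}$ as
soon as $\abs{h_{n,n-1}}<\eps_2$ after a size reduction.

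\begin{theorem}[{\cite[Theorems 3.8 and 4.2]{FCW}}]\label{thm:old}
Let $\alpha$ be a unit vector with $\alpha_n>0$, and let $m$ be the output of
$\PE$.
\begin{enumerate}
\item[(i)] If $\norm{\overline H-H_\alpha}_F<\eps_3<
\alpha_n/(2\sqrt{(n-2)\alpha_n^2+1})$, then \eqref{eq:old} holds.
\item[(ii)] Suppose that $\alpha_n=\max_i\abs{\alpha_i}$, that $\alpha$ has a
relation of norm at most $M$, that $\overline H=H_{\bar\alpha}$, and that
\begin{equation}\label{eq:oldpar}
\norm{\alpha-\bar\alpha}<\frac{\eps}{16MCn^{3/2}},\qquad
\eps_2<\frac{\eps}{2C\alpha_n}.
\end{equation}
If $\norm m<M$, then $\abs{\inner{\alpha,m}}<\eps$.
\end{enumerate}
\end{theorem}

We use the standard model of $p$-bit floating-point arithmetic
\cite[Chapter 2]{Higham}. Reading a real number and each of the operations
$+,-,\times,/,\sqrt{\ \ }$ incur a relative error of at most $u=2^{-p}$. There
is no overflow or underflow. Comparisons and rounding to a nearest integer are
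exact. Exact arithmetic is a special case of this model.

\section{The $\PF$ Algorithm}

\subsection{An Identity for the Residual}

The meaning of $h_{n,n-1}$ can be read off from a determinant. This already
sharpens Theorem \ref{thm:old}(i).

\begin{proposition}\label{prop:exact}
Let $\alpha$ be a unit vector with $\alpha_n\ne0$, and let
$\norm{\overline H-H_\alpha}\le\eps_3<1$. Then the output $m$ of $\PE$ satisfies
\[
\abs{\inner{\alpha,m}}<\eps_3\norm m+\frac{\eps_2}{1-\eps_3}.
\]
\end{proposition}

\begin{proof}
The singular values of $\overline H$ are at least $1-\eps_3$. Let $V$ be their
product, and let $\xi$ be a unit vector with $\overline H^T\xi=0$. We have
$BH=\overline HQ$ with $Q$ orthogonal. Taking determinants in
$[BH\mid b_i]=B[H\mid e_i]$ gives
\begin{equation}\label{eq:id}
V\abs{\inner{\xi,b_n}}=P_n,\qquad
V\abs{\inner{\xi,b_{n-1}}}=\abs{h_{n,n-1}}P_{n-1}.
\end{equation}
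Initially $P_{n-1}$ is the absolute value of a minor of $\overline H$ of order
$n-2$, so it is at most $V/(1-\eps_3)$. It never increases. Hence
$\abs{\inner{\xi,m}}<\eps_2/(1-\eps_3)$. The sine of the angle between $\alpha$
and $\xi$ is $\norm{H_\alpha^T\xi}=\norm{(H_\alpha-\overline H)^T\xi}\le\eps_3$.
Decomposing $\alpha$ along $\xi$ and $\xi^\perp$ gives the claim.
\end{proof}

By \eqref{eq:id}, $\abs{h_{n,n-1}}$ differs from the residual by the factor
$P_{n-1}/V$, which may be very small. We therefore test the residual itself. Call
a nonzero $w\in\Z^n$ \emph{admissible} if
\[
\abs{\inner{\bar\alpha,w}}\le\eps_1\norm w,
\]
that is, if $w$ is a relation for some point within $\eps_1$ of $\bar\alpha$.
Admissible vectors exist because rational directions are dense. Let $\lambda$ be
their least norm. If $\norm{\alpha-\bar\alpha}\le\eps_1$, then every relation
for $\alpha$ is admissible.

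\begin{algorithm}[H]
\caption{($\PF$)}
\begin{algorithmic}[1]
\REQUIRE A nonzero $\bar\alpha\in\R^n$, an accuracy $\eps_1>0$, and
$\gamma>2/\sqrt3$.
\ENSURE An admissible vector $m$.
\STATE Permute the coordinates so that
$\abs{\bar\alpha_1}\le\dots\le\abs{\bar\alpha_n}$.
\STATE Set $B:=I_n$ and compute $H:=H_{\bar\alpha}$ from \eqref{eq:H}.
\WHILE{$b_n$ is not admissible}
\STATE Perform Step R and then Step S.
\ENDWHILE
\STATE Return $m=b_n$, with the permutation undone.
\end{algorithmic}
\end{algorithm}

All computations with $H$, including the choice of $q$ and $r$, are done in
$p$-bit arithmetic. The integer matrix $B$ is exact. For simplicity the test in
line 3 is also exact; Section \ref{sec:remarks} shows that it may be rounded.

\subsection{Rounding Error Analysis}

In this subsection and the next, $\alpha$ is a unit vector,
$\norm{\alpha-\bar\alpha}\le\eps_1\le1/2$, and $\bar\alpha$ is sorted. Put
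\[
x=\bar\alpha/\norm{\bar\alpha},\qquad
\theta=\eps_1/\norm{\bar\alpha}\in[\tfrac23\eps_1,1],\qquad
\omega=n^9u/\theta .
\]
We assume that $\omega$ is below a positive threshold depending only on
$\gamma$. The threshold will be lowered finitely many times, and the constants
in $O(\cdot)$ do not depend on it. Fix $\kappa=\kappa(\gamma)\in(0,0.01]$ such
that
\[
\tau^{-2}:=(\tfrac12+\kappa)^2+(1+\kappa)^2\gamma^{-2}<1 .
\]
Then $1<\tau<2$. From now on $H$, $d_j$ and $P_i$ refer to the \emph{computed}
matrix. We also write $c_j=\max_i\abs{h_{i,j}}$ and $\mu=\max_jc_j$.

Let $a$ be the minimum of $n-1$ and all values of $r$ chosen so far. The rows
above row $a$ are described by the following lemma, proved in Appendix
\ref{app:init}. This is where the sorting is used.

\begin{lemma}\label{lem:init}
The initial $H$ equals $H_x$ up to a relative error $O(nu)$ in each entry. At
all times, the rows $i<a$ have their initial values, and for $j<a$,
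\[
d_j\ge\tfrac12,\qquad\sum_{j<i<a}\abs{h_{i,j}}\le(1+\tfrac1n)d_j .
\]
\end{lemma}

We shall meet two kinds of recursion. Empty sums and maxima are zero.

\begin{lemma}\label{lem:rec}
Let $j$ and $l$ range over an interval of at most $n$ integers, and let
$f,t_j,w_j\ge0$.
\begin{enumerate}
\item[(a)] If $t_j\le f+w_j\sum_{l>j}t_l$ for all $j$, then
$\sum_jt_j\le nf\exp(\sum_jw_j)$.
\item[(b)] If $t_j\le f+(1+\frac1n)^2\max_{l>j}t_l$ for all $j$, then
$\max_jt_j\le e^2nf$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $S_j=\sum_{l\ge j}t_l$ satisfies $S_j\le f+(1+w_j)S_{j+1}$. In (b),
$S_j=\max_{l\ge j}t_l$ satisfies $S_j\le f+(1+\frac1n)^2S_{j+1}$. Iterate these
inequalities.
\end{proof}

Errors in the direction of $x$ matter most, so we use the norms
\[
\norm v_\theta=\max\big(\norm v,\ \abs{\inner{x,v}}/\theta\big),\qquad
\norm F_\theta=\max_{\norm z=1}\norm{Fz}_\theta
\]
for vectors and matrices. The matrix norm is invariant under orthogonal factors
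on the right, and $\norm{vw^T}_\theta=\norm v_\theta\norm w$. The accumulated
rounding error is measured by
\[
D=\min_{Q\text{ orthogonal}}\norm{BH-H_xQ}_\theta .
\]
A \emph{state} is the triple $(H,B,a)$ at the start of a Step R or a Step S.
Step R does not alter $b_n$, so $b_n$ is not admissible in any state. We call a
state \emph{sound} if
\begin{equation}\label{eq:sound}
D\le\kappa/n,\qquad\mu\le1+\kappa/n,\qquad\sum_{j\ge a}c_j\le12 .
\end{equation}
In a sound state, any product of distinct $d_j$ is at most $2$. In particular,
$P_l\le2P_j$ for $l\ge j$, and $P_l\le2$.

\begin{lemma}\label{lem:sound}
In a sound state the following hold.
\begin{enumerate}
\item[(i)] $\norm{b_n}_\theta\le2P_n/\theta$, and all $P_i$ and $d_j$ are at
least $\theta/4$.
\item[(ii)] $h_{\max}\ge1/(2.05\lambda)$.
\item[(iii)] $\sum_{i\ge a}\norm{b_i}_\theta/P_i=O(n/\theta)$, and hence
$\sum_{i\ge a}\norm{b_i}_\theta=O(n/\theta)$.
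\item[(iv)] The entries of $B$ and $B^{-1}$ are $O(n^2/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=BH$. Since $D\le\kappa/n$, the singular values of $E$ are at least
$1-\kappa/n$, and $\norm{E^Tx}\le\kappa\theta$. Write $x=y+v$, where $E^Ty=0$
and $v$ is in the column space of $E$. Then $\norm y\le1$ and
$\norm v\le\kappa\theta/(1-\kappa)\le\theta/99$. As $b_n$ is not admissible,
$\abs{\inner{x,b_n}}=\theta\norm{b_n}_\theta$. Therefore
\begin{equation}\label{eq:y}
\abs{\inner{y,b_n}}\ge\tfrac{98}{99}\,\theta\norm{b_n}_\theta .
\end{equation}

(i) From $[E\mid b_n]=B[H\mid e_n]$ we get
\[
P_n=\abs{\det[E\mid b_n]}
\ge(1-\kappa/n)^{n-1}\frac{\abs{\inner{y,b_n}}}{\norm y}
\ge\frac\theta2\norm{b_n}_\theta\ge\frac\theta2 .
\]
Moreover, $P_n\le2P_i$ and $P_n\le2d_j$.

(ii) By (i), every $w\in\R^n$ can be written as $w=Ez+tb_n$. Then
$\inner{y,w}=t\inner{y,b_n}$, so by \eqref{eq:y},
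\begin{equation}\label{eq:w}
B^{-1}w=Hz+te_n,\qquad
\abs t\norm{b_n}\le\frac{99\abs{\inner{y,w}}}{98\,\theta},\qquad
\norm z\le\frac{\norm w+\abs t\norm{b_n}}{0.99}.
\end{equation}
Let $w$ be admissible of norm $\lambda$. Then
$\abs{\inner{y,w}}\le\frac{100}{99}\theta\lambda$, so $\norm z\le2.05\lambda$.
No multiple of $b_n$ is admissible, so $z\ne0$. Let $z_j$ be the first nonzero
coordinate of $z$. The $j$-th coordinate of the integer vector $B^{-1}w$ is
$h_{j,j}z_j\ne0$. Hence $1\le d_j\abs{z_j}\le2.05\lambda h_{\max}$.

(iii) The $j$-th column of $E$ is $\sum_{i\ge j}h_{i,j}b_i$, and its
$\theta$-norm is at most $1+\kappa$. Thus
\begin{equation}\label{eq:back}
d_j\norm{b_j}_\theta\le1+\kappa+\sum_{i>j}\abs{h_{i,j}}\norm{b_i}_\theta .
\end{equation}
Put $t_i=\norm{b_i}_\theta/P_i$, so that $t_n\le2/\theta$. Dividing
\eqref{eq:back} by $P_{j+1}=d_jP_j$ gives $t_j\le5/\theta+2c_j\sum_{i>j}t_i$.
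Now apply Lemma \ref{lem:rec}(a) on $[a,n]$ and use \eqref{eq:sound}.

(iv) The columns $b_i$ with $i\ge a$ are covered by (iii). For $j<a$, inequality
\eqref{eq:back}, Lemma \ref{lem:init} and (iii) give
\[
\norm{b_j}_\theta\le O(n/\theta)+(1+\tfrac1n)\max_{j<i<a}\norm{b_i}_\theta ,
\]
and Lemma \ref{lem:rec}(b) applies. For $B^{-1}$, take $w=e_k$ in
\eqref{eq:w}. Then $\abs t$ and $\norm z$ are $O(1/\theta)$, so the entries of
$B^{-1}e_k$ are $O(\sqrt n/\theta)$.
\end{proof}

The weight $1/P_i$ in (iii) is just what is needed to absorb the errors of size
reduction.

\begin{lemma}\label{lem:R}
Suppose that Step R starts in a sound state, and let $\mu$ refer to that state.
The step leaves the diagonal unchanged and increases $D$ by at most
$O(n^{9/2}u\mu/\theta)$. All integers occurring in it are $O(n^3/\theta)$.
Afterwards,
\begin{equation}\label{eq:red}
\abs{h_{i,j}}\le(\tfrac12+\kappa)d_j\quad(i>j),\qquad
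\gamma^jd_j\le(1+\kappa)\gamma^rd_r\quad(1\le j<n).
\end{equation}
\end{lemma}

\begin{proof}
No operation of the step writes to the diagonal. The products $\gamma^jd_j$ are
computed with relative error $O(nu)$, which gives the second part of
\eqref{eq:red}. The rows $i<a$ are unchanged and satisfy the first part by
\eqref{eq:third}. Fix $i\ge a$ and assume, by induction, that the finished rows
$l<i$ satisfy it too.

Let $h_{i,j}$ denote the entries of row $i$ before the step, and let
$q_{i-1},\dots,q_1$ be the multipliers used on this row. Put
\[
T_j=\mu+\sum_{j<l<i}\abs{q_l}\abs{h_{l,j}} .
\]
When $q_j$ is computed, position $(i,j)$ holds
\begin{equation}\label{eq:v}
v_j=h_{i,j}-\sum_{j<l<i}q_lh_{l,j}+O(nuT_j),
\end{equation}
because each term has undergone at most $n$ roundings. The choice of $q_j$ gives
\begin{equation}\label{eq:q0}
\abs{v_j-q_jh_{j,j}}\le d_j/2+u\abs{v_j}.
\end{equation}
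Consequently
\begin{equation}\label{eq:q}
\abs{q_j}d_j\le\frac{d_j}2+\Big(1+\frac1n\Big)T_j
\le4+\Big(1+\frac1n\Big)\sum_{j<l<i}\abs{q_l}\abs{h_{l,j}} .
\end{equation}

For $a\le j<i$ put $g_j=\abs{q_j}P_i/P_j$. Multiply \eqref{eq:q} by
$P_i/P_{j+1}$ and use $\abs{h_{l,j}}\le d_j$ to obtain
$g_j\le8+3d_j\sum_{j<l<i}g_l$. Since $\sum_{j\ge a}d_j\le12$, Lemma
\ref{lem:rec}(a) gives $\sum g_j=O(n)$. Hence
\[
\Sigma:=\sum_{a\le j<i}\abs{q_j}=O(n/P_i).
\]
For $j<a$, inequality \eqref{eq:q} and Lemma \ref{lem:init} give
\[
\abs{q_j}\le8+2\Sigma+(1+\tfrac1n)^2\max_{j<l<a}\abs{q_l}.
\]
By Lemma \ref{lem:rec}(b) and Lemma \ref{lem:init}, for all $j<i$,
\begin{equation}\label{eq:qT}
\abs{q_j}=O(n^2/P_i),\qquad
T_j\le\mu+d_j\big(\Sigma+2\max_{l<a}\abs{q_l}\big)=O(n^2\mu/P_i).
\end{equation}

By \eqref{eq:q0}, $\abs{v_j}=O((1+\abs{q_j})d_j)$. So the final entry in
position $(i,j)$ is
\[
v_j-q_jh_{j,j}+O\big(u(1+\abs{q_j})d_j\big).
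\]
Here $u(1+\abs{q_j})=O(n^2u/\theta)=O(\omega)$ by Lemma \ref{lem:sound}(i).
Together with \eqref{eq:q0}, this proves \eqref{eq:red} for row $i$.

By \eqref{eq:v} and \eqref{eq:qT}, the new row $i$ equals the old one, minus
$\sum_lq_l\cdot(\text{row }l)$, plus an error $\Delta_i^T$ with
\[
\norm{\Delta_i}=O(n^{7/2}u\mu/P_i).
\]
Meanwhile each $b_l$ with $l<i$ becomes $b_l+q_lb_i$. Thus $BH$ changes by
exactly $b_i\Delta_i^T$. The column $b_i$ still has its value from the start of
the step, since only later rows can modify it. By Lemma \ref{lem:sound}(iii),
the total increase of $D$ is at most
\[
\sum_{i\ge a}\norm{b_i}_\theta\norm{\Delta_i}=O(n^{9/2}u\mu/\theta).
\]
Likewise, during the step each column of $B$ moves by at most
$\sum_{i\ge a}O(n^2/P_i)\norm{b_i}=O(n^3/\theta)$. With Lemma
\ref{lem:sound}(iv) and \eqref{eq:qT}, this bounds all the integers.
\end{proof}

For $\phi>0$ define the potential
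\[
\Phi=\sum_{k=1}^{n-1}\sum_{j\le k}\log\max(d_j/\phi,1)\ \ge0 .
\]

\begin{lemma}\label{lem:S}
Suppose that Step S starts in a sound state satisfying \eqref{eq:red}. Then it
increases $D$ by at most $O(nu\mu/\theta)$, and it multiplies $\mu$ and
$\sum_{j\ge a}d_j$ by at most $1+O(u)$. Afterwards $c_j=d_j$ for
$j\notin\{r,r+1\}$. If $d_r\ge2\phi$, the step decreases $\Phi$ by at least
$\frac12\log\tau$.
\end{lemma}

\begin{proof}
In a column $j\notin\{r,r+1\}$, the step at most permutes entries below the
diagonal, so $c_j=d_j$ persists. If $r=n-1$, there is no rounding, and the new
$d_r$ is at most $(\frac12+\kappa)d_r\le d_r/\tau$. All claims follow in this
case.

Let $r<n-1$, and first apply the step exactly to the stored matrix. By
\eqref{eq:red}, the diagonal changes as in \eqref{eq:diag} with
$\delta\le d_r/\tau$. The two new values lie between the old ones and have the
same product. So $f(\log d_r)+f(\log d_{r+1})$ does not increase for any convex
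function $f$. It follows that $\sum_{j\ge a}d_j$ does not increase, and neither
do the inner sums of $\Phi$ with $k\ne r$. If $d_r\ge2\phi$, the inner sum with
$k=r$ drops by at least $\log\tau$. The rotated pairs have norm $\delta$, $d_r$,
or at most $0.51\sqrt2\,\mu$, so $\mu$ does not increase. Finally, $D$ is
unchanged.

Now include rounding. The numbers $\sigma_1,\sigma_2$ have relative error
$O(u)$. So do the two new diagonal entries, because one is a sum of two
nonnegative products and the other is a single product. This changes $\Phi$ by
$O(nu)$ and $\sum_{j\ge a}d_j$ by a factor $1+O(u)$. Each row $i\ge r$ receives
an error of norm $O(u\mu)$. As $r\ge a$, Lemma \ref{lem:sound}(iii) shows that
$D$ increases by at most $O(nu\mu/\theta)$.
\end{proof}

\subsection{Termination and the Main Theorem}

Let $\mu_k$ be the value of $\mu$ after Step R of iteration $k$, and put
$\mu_0=1$. When \eqref{eq:red} holds, $\mu_k$ is the current $h_{\max}$.

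\begin{lemma}\label{lem:all}
Every state is sound. If $\mu_1,\dots,\mu_k\ge\ell$, where $0<\ell\le1$, then
\begin{equation}\label{eq:count}
k=O\big(n^3+n^2\log(1/\ell)\big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:init}, the first state has $D=O(n^{3/2}u/\theta)$,
$\mu\le1+O(nu)$ and $a=n-1$. So it is sound. Consider a later state, reached
after $N\ge0$ executions of Step S, and assume that all earlier states are
sound. Lemmas \ref{lem:R} and \ref{lem:S} then apply to every step so far.

We first prove \eqref{eq:count} for $k\le N$. Take $\phi=\ell\gamma^{-n}/4$. By
\eqref{eq:red}, $d_r\ge2\phi$ in each of the first $k$ iterations, so each
lowers $\Phi$ by at least $\frac12\log\tau$. Initially $\Phi\le n^2\log(2/\phi)$,
and \eqref{eq:count} follows. It remains to check the three conditions
\eqref{eq:sound} for the present state.

\emph{The bound on $\mu$.} By Lemma \ref{lem:sound}(i) we may take
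$\ell=\theta/4$ in \eqref{eq:count}. This gives $N=O(n^3/\theta)$, so
$Nu=O(\omega/n^6)$. Hence the factors $1+O(u)$ of Lemma \ref{lem:S} have product
$1+O(\omega/n^6)$. Step R does not increase $\mu$. Thus $\mu\le1+\kappa/n$, and
also $\mu_s\ge\mu_k/2$ for $1\le s\le k\le N$.

\emph{The bound on $D$.} Now take $\ell=\mu_k/2$ in \eqref{eq:count}. We get
$k\le Kn^3(1+\log(2/\mu_k))$ for some $K=K(\gamma)$, that is,
$\mu_k\le2e^{1-k/(Kn^3)}$. Therefore $\sum_{k=0}^N\mu_k=O(n^3)$. In iteration
$k$, Step R starts with $\mu\le2\mu_{k-1}$ and Step S starts with $\mu=\mu_k$.
Adding all the increases of $D$ gives
\[
D=O(n^{15/2}u/\theta)=O(\omega/n),
\]
which is at most $\kappa/n$ for small $\omega$.

\emph{The bound on $\sum_{j\ge a}c_j$.} Whenever $a$ is lowered, it is set to
$r$. At that moment \eqref{eq:red} and $\gamma>2/\sqrt3$ give
\[
\sum_{j\ge a}d_j\le(1+\kappa)d_r\sum_{j\ge r}\gamma^{r-j}
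\le\frac{1.01^2}{1-\sqrt3/2}<7.7 .
\]
The same bound holds initially. Until $a$ is lowered again, the sum grows by a
factor of at most $1+O(\omega/n^6)$, so it stays below $8$. We have $c_j=d_j$
with at most two exceptions, and $c_j\le\mu\le2$ for those. Hence
$\sum_{j\ge a}c_j\le12$, and the present state is sound.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For each $\gamma>2/\sqrt3$ there is a constant $p_\gamma$ with the following
property. Let $\alpha\in\R^n$ be a unit vector, let
$\norm{\alpha-\bar\alpha}\le\eps_1$ with $0<\eps_1\le1/2$, and let $\lambda$ be
the least norm of an admissible vector. Run $\PF$ with
\begin{equation}\label{eq:p}
p\ge\log_2(1/\eps_1)+9\log_2n+p_\gamma .
\end{equation}
Then it stops after $O(n^3+n^2\log\lambda)$ iterations and returns a primitive
vector $m\in\Z^n$ with
\[
\abs{\inner{\alpha,m}}\le2\eps_1\norm m,\qquad\norm m\le5\gamma^{n-2}\lambda .
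\]
All multipliers $q$ and all entries of $B$ are $O(n^3/\eps_1)$, as are the
entries of $B^{-1}$ after each step. If $\alpha$ has a relation of norm at most
$M$, then $\lambda\le M$.
\end{theorem}

\begin{proof}
By \eqref{eq:p}, $\omega\le\frac32\,2^{-p_\gamma}$, which is below the threshold
when $p_\gamma$ is large. So all states are sound, and by Lemma
\ref{lem:sound}(i) no division by zero occurs. By Lemma \ref{lem:sound}(ii),
\eqref{eq:count} applies with $\ell=1/(2.05\lambda)$, which bounds the number of
iterations. The bounds on the integers come from Lemmas \ref{lem:sound}(iv) and
\ref{lem:R}, since Step S only permutes the columns of $B$.

The output is a column of a unimodular matrix, so it is primitive. It is
admissible, so
\[
\abs{\inner{\alpha,m}}\le\abs{\inner{\bar\alpha,m}}+\eps_1\norm m
\le2\eps_1\norm m .
\]

It remains to bound $\norm m$. The column $b_n$ changes only in a Step S with
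$r=n-1$, where it is replaced by $b_{n-1}$. At the start of such a step,
\eqref{eq:red} and Lemma \ref{lem:sound}(ii) give
$1/d_{n-1}\le1.01\cdot2.05\,\gamma^{n-2}\lambda$. The last column of $BH$ is
$h_{n-1,n-1}b_{n-1}+h_{n,n-1}b_n$, and its norm is at most $1.01$. Hence
\begin{equation}\label{eq:bn}
\norm{b_{n-1}}\le\frac{1.01}{d_{n-1}}+0.51\norm{b_n}
\le2.1\gamma^{n-2}\lambda+0.51\norm{b_n}.
\end{equation}
Initially $\norm{b_n}=1$, and $2.1+0.51\cdot5<5$. So
$\norm{b_n}\le5\gamma^{n-2}\lambda$ throughout.
\end{proof}

\section{$\PF$ with Empirical Data}

\subsection{Error Control}

The following corollary is immediate from Theorem \ref{thm:main}.

\begin{corollary}\label{cor:control}
In the setting of Theorem \ref{thm:main}, let $\alpha$ have a relation of norm
at most $M$, and let $\eps>0$.
\begin{enumerate}
\item[(i)] If $\eps_1\le\eps/(2M)$ and $\norm m<M$, then
$\abs{\inner{\alpha,m}}<\eps$.
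\item[(ii)] If $\eps_1\le\eps/(10\gamma^{n-2}M)$, then
$\abs{\inner{\alpha,m}}\le\eps$. If, in addition, no $v\in\Z^n$ with
$\norm v\le5\gamma^{n-2}M$ satisfies $0<\abs{\inner{\alpha,v}}\le\eps$, then $m$
is an exact relation for $\alpha$.
\end{enumerate}
\end{corollary}

Part (i) has the same form as Theorem \ref{thm:old}(ii), but it tolerates a data
error at least $16n^2$ times larger and allows rounding. Part (ii) assumes
nothing about the output. The algorithm does not need to know $M$.

For typical inputs the gap condition in (ii) can be dropped. Let $w\in\Z^n$ be
primitive, and give the unit sphere of $w^\perp$ its uniform probability
measure. We say that a procedure \emph{recovers $w$ with probability $\pi_0$ at
accuracy $\eps_1$} if this sphere has a subset $X_w$ of measure at least $\pi_0$
such that the procedure returns $\pm w$ on every $\bar\alpha$ within $\eps_1$ of
a point $\alpha\in X_w$.

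\begin{theorem}\label{thm:bailey}
Let $n\ge3$ and $0<\eps_1\le1/2$.
\begin{enumerate}
\item[(i)] Let $0<\eta<1$, and let $w$ be primitive with $\norm w\le M$. If
\[
\eps_1\le\frac{\eta}{2\sqrt n\,(50\gamma^{n-2}M)^n}
\]
and \eqref{eq:p} holds, then $\PF$ recovers $w$ with probability $1-\eta$ at
accuracy $\eps_1$.
\item[(ii)] Let $G$ be a positive integer. If a deterministic procedure recovers
every primitive $w$ with $\norm w_\infty\le G$ with probability $1/2$ at
accuracy $\eps_1$, then $\eps_1\le4G^{-n}$.
\end{enumerate}
\end{theorem}

Take $M=\sqrt nG$ in (i). Then $n\log_{10}G+\log_{10}(1/\eta)+O(n^2)$ digits
suffice for both the data and the arithmetic. By (ii), $n\log_{10}G-1$ digits of
data do not suffice for any method. Part (i) uses a union bound of the kind
developed for LLL in \cite{LO,Frieze}; see \cite{GKZ,GT} for versions with noise.
Part (ii) makes precise the information-theoretic argument mentioned in
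\cite{BB}.

\begin{proof}
(i) Put $R=5\gamma^{n-2}M$. Let $\mathcal V$ be the set of integer vectors of
norm at most $R$ that are not in $\R w$. The output is primitive. So by Theorem
\ref{thm:main} it is $\pm w$, unless some $v\in\mathcal V$ has
$\abs{\inner{\alpha,v}}\le2\eps_1R$.

Let $\rho(v)$ be the distance from $v$ to $\R w$. A coordinate of a uniform unit
vector in $\R^k$, $k\ge2$, lies in $[-s,s]$ with probability at most $s\sqrt k$.
(For $k=2$ and $s\le1$ the probability is $\frac2\pi\arcsin s$. For $k\ge3$ the
density is at most $\sqrt{k/(2\pi)}$.) Hence the exceptional $\alpha$ have
measure at most
\begin{equation}\label{eq:union}
2\eps_1R\sqrt n\sum_{v\in\mathcal V}\frac1{\rho(v)} .
\end{equation}
For $v\in\mathcal V$, the number
$\rho(v)^2\norm w^2=\norm v^2\norm w^2-\inner{v,w}^2$ is a positive integer. So
$\rho(v)\ge1/M$.

Choose $k$ with $\abs{w_k}$ maximal. If $\rho(v)\le s$, then
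$\abs{v_i-v_kw_i/w_k}\le2s$ for all $i$. There are at most $3R$ choices of $v_k$.
So for $s\ge1$, at most $3R(5s)^{n-1}$ vectors of $\mathcal V$ have
$\rho(v)\le s$. Splitting into the ranges $\rho\le1$ and $2^{j-1}<\rho\le2^j$,
and using $n\ge3$, we get
\begin{align*}
\sum_{v\in\mathcal V}\frac1{\rho(v)}
&\le3R\,5^{n-1}\Big(M+2\sum_{j\ge1,\ 2^j<2R}2^{j(n-2)}\Big)\\
&\le3R\,5^{n-1}\cdot5(2R)^{n-2}\le10^nR^{n-1}.
\end{align*}
Thus \eqref{eq:union} is at most $2\sqrt n\,\eps_1(10R)^n\le\eta$.

(ii) The cube $[1,G]^n$ contains at least
$G^n(1-\sum_{k\ge2}k^{-3})>0.79\,G^n$ primitive vectors $w$. For each of them,
the procedure returns $\pm w$ on the set
\[
Y_w=\big\{\alpha\cos\varphi+(w/\norm w)\sin\varphi:\
\alpha\in X_w,\ \abs\varphi\le\eps_1\big\}.
\]
So these subsets of the unit sphere of $\R^n$ are disjoint. For a uniform point
of that sphere, $\alpha$ and $\varphi\in[-\pi/2,\pi/2]$ are independent, and
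$\alpha$ is uniform. The density of $\varphi$ is proportional to
$\cos^{n-2}\varphi$, which decreases with $\abs\varphi$. Hence $Y_w$ has measure
at least $\frac12\cdot2\eps_1/\pi$. It follows that $0.79\,G^n\eps_1\le\pi$.
\end{proof}

\subsection{Some Remarks}\label{sec:remarks}

The analysis of the loop uses only that it is never entered with an admissible
$b_n$. Suppose that the test is evaluated in $p$-bit arithmetic, with
$1.01\eps_1$ in place of $\eps_1$. Both sides are computed with error
$O(nu)\norm{b_n}=O(\omega)\eps_1\norm{b_n}$. So admissible vectors are still
accepted, and accepted vectors satisfy
$\abs{\inner{\bar\alpha,m}}\le1.02\eps_1\norm m$. Theorem \ref{thm:main} then
holds with $2.02$ in place of $2$. For large $p_\gamma$ all the integers are
below $2^p$ in absolute value. The whole run therefore takes
$O(n^6+n^5\log\lambda)$ operations in a single $p$-bit format.

The estimate $2\eps_1\norm m$ holds on the whole ball of radius $\eps_1$ about
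$\bar\alpha$. No estimate below $\eps_1\norm m$ can do so, as the points
$\bar\alpha\pm\eps_1m/\norm m$ show.

Theorem \ref{thm:main} also gives a singly exponential bound, as asked for in
\cite{FCW}, for $\PE$ itself on sorted input. Run $\PE$ on $H_x$, where $x$ is a
sorted unit vector and $\eps_2\le1/2$. By \eqref{eq:diag} and the termination
test, all $d_j$ stay at least $\eps_2$. In exact arithmetic the first inequality
of \eqref{eq:bn} reads
\begin{equation}\label{eq:bnexact}
\norm{b_{n-1}}\le1/d_{n-1}+\norm{b_n}/2,
\end{equation}
and it holds after every size reduction. So $\norm{b_n}\le2/\eps_2$ throughout,
while $\abs{\inner{x,b_n}}=P_n\ge\eps_2^{n-1}$ by \eqref{eq:id}. The run is
therefore an initial part of an exact run of $\PF$ with $\eps_1=\eps_2^n/4$.
Hence the entries of $B$ and $B^{-1}$ are $O(n^3\eps_2^{-n})$.

\subsection{An Example}

We show that, with the termination test of $\PE$, the conditions
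\eqref{eq:oldpar} give no bound on the output.

\begin{proposition}\label{prop:fail}
Let $n\ge3$. There are a number $M$, a unit vector $\alpha$ with
$0<\alpha_1<\dots<\alpha_n$ and a relation of norm less than $M$, and data
$\bar\alpha(\eps)$ satisfying \eqref{eq:oldpar}, with the following property.
For every choice of $\eps_2(\eps)$ allowed by \eqref{eq:oldpar}, the norm of the
output of $\PE$ on $H_{\bar\alpha(\eps)}$ tends to infinity as $\eps\to0$.
\end{proposition}

\begin{proof}
Put $K=64n^2\gamma^{n-2}$. Choose $g>0$ and a nonempty open subset $U$ of the
unit sphere whose points $\beta$ have positive increasing coordinates and
satisfy $\abs{\inner{\beta,v}}\ge g$ for all nonzero $v\in\Z^n$ with
$\norm v\le K$. The union of the rational hyperplanes is dense, so infinitely
many of them meet $U$. Pick a primitive $w$ with $\norm w>K+1/g$ such that
$w^\perp$ meets $U$. As $n\ge3$, we can pick $\alpha\in U\cap w^\perp$ whose only
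relations are the multiples of $w$. Set
\[
M=2\norm w,\qquad s=\frac{\eps}{32MCn^{3/2}},\qquad
\bar\alpha=\sqrt{1-s^2}\,\alpha+s\frac w{\norm w}.
\]
For small $\eps$ we have $\norm{\alpha-\bar\alpha}<2s$ and $\bar\alpha\in U$.
Since $\alpha_n\ge n^{-1/2}$, we also have
$\inner{\bar\alpha,w}=s\norm w>\eps_2/(32n^2)$.

Suppose that the output is $\pm w$. Identity \eqref{eq:id} holds with $V=1$ and
$\xi=\bar\alpha$, so $P_{n-1}>1/(32n^2)$ at termination. All $d_j$ are at most
$1$ and $h_{\max}$ never increases. Hence $h_{\max}>1/(32n^2)$ throughout. At
every swap with $r=n-1$ we then have $1/d_{n-1}\le K/2$, so
\eqref{eq:bnexact} gives $\norm{b_n}\le K$ throughout. At termination,
\eqref{eq:bnexact} gives $1/d_{n-1}\ge\norm w-K/2>1/g$. Therefore
$\abs{\inner{\bar\alpha,b_n}}=P_n\le d_{n-1}<g$, contradicting $\bar\alpha\in U$.

So for small $\eps$ the output $m$, which is primitive, is not a relation for
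$\alpha$. But $\abs{\inner{\bar\alpha,m}}<\eps_2$ by \eqref{eq:id}. If $\norm m$
stayed bounded along a sequence $\eps\to0$, some $m$ would occur infinitely
often and would satisfy $\inner{\alpha,m}=0$, a contradiction.
\end{proof}

\section{Discussion and Conclusion}

With sorted input and a test on the relative residual, PSLQ needs only
$O(\log n)$ bits beyond the accuracy of its data. It returns a relation for a
point consistent with the data, and this relation is at most $5\gamma^{n-2}$
times as long as the shortest such relation.

We have not evaluated $p_\gamma$ or tried to lower the coefficient $9$ in
\eqref{eq:p}. The proofs do not cover the limiting value $\gamma=2/\sqrt3$, or
the multi-pair and multi-level variants of \cite{BB}. We also do not know
whether PSLQ needs the additive term of order $n^2$ that comes from Theorem
\ref{thm:bailey}(i).

\appendix
\section{Proof of Lemma \ref{lem:init}}\label{app:init}

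Formula \eqref{eq:H} involves only sums of at most $n$ squares, square roots,
products and quotients. So each entry is computed with relative error $O(nu)$.

Consider the exact matrix $H_x$, and recall that
$\abs{x_1}\le\dots\le\abs{x_n}$. We have
\[
d_j^2=\frac{s_{j+1}^2}{x_j^2+s_{j+1}^2}\ge\frac12,\qquad
\frac{\abs{h_{i,j}}}{d_j}=\frac{\abs{x_ix_j}}{s_{j+1}^2}
\le\frac{x_i^2}{s_{j+1}^2}\quad(i>j).
\]
The sum of the last expression over $i>j$ is $1$. If $j<i\le n-2$, then
$s_{j+1}^2\ge x_i^2+x_{n-1}^2+x_n^2\ge3x_i^2$, so that expression is at most
$1/3$. Since $n^2u=O(\omega)$, the computed initial matrix satisfies
$d_j\ge1/2$, $\sum_{i>j}\abs{h_{i,j}}\le(1+1/n)d_j$, and
\begin{equation}\label{eq:third}
\abs{h_{i,j}}\le0.4\,d_j\qquad(j<i\le n-2).
\end{equation}

A row $i<a$ has $i\le n-2$. No Step S has touched it or any row above it,
because that step alters only rows with index at least $r\ge a$. By
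\eqref{eq:third} and induction over the steps, every multiplier computed for
these rows in Step R is zero. So they keep their initial values. \qed

\end{document}
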